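# On Parameter-Agnostic SGDM under Non-uniform Smoothness: A Tower-Type Separation from Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $(L_0,L_1)$-smoothness, Adam with one fixed hyperparameter scheduler converges at a polynomial rate on every problem. This paper asks whether some scheduler does the same for Stochastic Gradient Descent with Momentum (SGDM). We show that parameter-agnostic schedulers for SGDM exist, but that their best rate is a power of the iterated logarithm $\log^*T$. Up to a factor that may grow arbitrarily slowly: (1) in the deterministic setting, the optimal rate over all learning-rate and momentum sequences is $(\log^*T)^{-1/2}$, against $\tilde O(T^{-1/2})$ for Adam; (2) in the stochastic setting, at fixed confidence, it is $(\log^*T)^{-1/2}$ with momentum and $(\log^*T)^{-1/4}$ without. The lower bounds apply to every scheduler that converges on the single convex function $\cosh$ from all starting points. We also show that $(L_0,L_1)$-smoothness is a critical case. If local smoothness grows like $\|\nabla f\|^\rho$, the deterministic rate is $(\log\log T)^{-1/2}$ for $0<\rho<1$, and no parameter-agnostic scheduler exists for $\rho>1$.

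## 1 Introduction

A common reason for preferring Adam to SGDM is that it needs less tuning. The $(L_0,L_1)$-smooth condition of Zhang et al. (2020), which lets curvature grow with the gradient, is a natural model in which to examine this.

Wang et al. (2024) prove two kinds of results in this model. First, they separate Adam from tuned SGDM. With exact gradients, their lower bound for Gradient Descent with Momentum (GDM) exceeds Adam's upper bound by a problem-dependent factor. With noise, the expected gradient norm of SGDM can be infinite. Second, they give a scheduler that makes Adam *parameter-agnostic*: it uses neither the problem parameters nor the horizon, and the smallest gradient norm along the run decays polynomially.

The first results do not tell us whether the second is special to Adam. For the best iterate, tuned GD and SGD already have the optimal dependence on the target accuracy, with high probability (Li et al., 2023). Under uniform smoothness, even untuned SGD has a near-optimal rate, at the price of an exponential constant (Yang et al., 2023). We therefore ask:

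> Can a scheduler make SGDM parameter-agnostic under the $(L_0,L_1)$-smooth condition, and at what rate?

The difficulty is that a scheduler is an arbitrary infinite sequence. It may warm up, pause, accumulate a mini-batch, or coast on old momentum. A divergence example for each scheduler cannot settle the question, because some schedulers turn out to converge on every problem.

**Our contributions.**

- We determine the parameter-agnostic rate of SGDM, up to an arbitrarily slowly growing factor.
  - In the deterministic setting it is $(\log^*T)^{-1/2}$. Reaching accuracy $\varepsilon$ can thus take a tower of exponentials of height $\Omega(\varepsilon^{-2})$ iterations, where Adam needs $\tilde O(\varepsilon^{-2})$.
  - In the stochastic setting, at fixed confidence, it is $(\log^*T)^{-1/2}$ for SGDM and $(\log^*T)^{-1/4}$ for SGD.
- We prove a structure theorem behind these bounds. If a scheduler converges on $\cosh$ from every starting point, then for infinitely many $T$ it reacts appreciably to new gradients at most $\log^*T$ times in its first $T$ iterations.
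- We determine the deterministic answer for every power-law growth of local smoothness.

## 2 Related Works

**Convergence analysis under non-uniform smoothness.** Zhang et al. (2020), Wang et al. (2024) and Crawshaw and Liu (2025) give complexity lower bounds, polynomial in $1/\varepsilon$, for GD, GDM and AdaGrad variants. Vaswani et al. (2026) prove an $\Omega(1/T)$ bound on the logistic loss for momentum methods with bounded non-increasing steps. Patel and Berahas (2024) show that GD with diminishing steps can diverge when the gradient is only locally Lipschitz. Hutzenthaler et al. (2011) exploit the doubly exponential blow-up of Euler schemes with superlinear coefficients.

**Parameter-agnostic optimization.** The closest works are Yang et al. (2023) and Hübler et al. (2024). The latter show that normalized SGDM is parameter-agnostic under $(L_0,L_1)$-smoothness. Both prove lower bounds for polynomially decaying learning rates, in which the cost of not tuning is an exponential constant in front of a polynomial rate. Our bounds cover arbitrary schedulers and change the rate itself. Horizon-free schedules have also been studied for uniformly smooth convex problems, where the rates remain polynomial (Kornowski and Shamir, 2024; Jung et al., 2026).

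## 3 Preliminary

**Notations.** Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and $\log^*T=\min\{k:\operatorname{tow}(k)\ge T\}$. We write
$$\Delta(w)=f(w)-\inf f,\qquad G_t=\nabla f(w_t),\qquad M_T=\min_{t\le T}\|G_t\|.$$

**Problem and Algorithm.** We minimize $f$ using estimates $g_t$ of $G_t$. Adam denotes the norm version analyzed by Wang et al. (2024), here with $m_0=0$ and $\nu_0=0$:
$$\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|g_t\|^2,\quad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad w_{t+1}=w_t-\eta_t\frac{m_t}{\sqrt{\nu_t}}.$$

A *scheduler* for SGDM is any fixed sequence $(\eta_t,\mu_t)_{t\ge1}$ in $[0,\infty)\times[0,1]$. The iteration is
$$m_0=0,\qquad m_t=\mu_tm_{t-1}+(1-\mu_t)g_t,\qquad w_{t+1}=w_t-\eta_tm_t.$$
Taking $\mu_1=0$ covers the initialization $m_1=g_1$. The scheduler is *momentum-free* if all $\mu_t=0$. Unrolling from time $a$ gives, for $t\ge a$,
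$$w_t=w_a-\Big(\sum_{r=a}^{t-1}\eta_r\prod_{i=a}^r\mu_i\Big)m_{a-1}-\sum_{s=a}^{t-1}h_{t,s}g_s,\qquad h_{t,s}=(1-\mu_s)\sum_{r=s}^{t-1}\eta_r\prod_{i=s+1}^r\mu_i. \tag{1}$$

**Assumptions.** We use the two assumptions of Wang et al. (2024).

**Assumption 1.** The objective is differentiable and bounded below. Whenever $\|w-w'\|\le1/L_1$,
$$\|\nabla f(w)-\nabla f(w')\|\le(L_0+L_1\|\nabla f(w)\|)\|w-w'\|.$$

**Assumption 2.** Conditionally on the past, $\mathbb Eg_t=G_t$ and $\mathbb E\|g_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^2$.

For $\theta=(L_0,L_1,\sigma_0,\sigma_1,\Delta_1)$, let $\mathcal P(\theta)$ contain all problems, in any dimension, that satisfy both assumptions and $\Delta(w_1)\le\Delta_1$. A scheduler is *parameter-agnostic* if $\sup_{\mathcal P(\theta)}\mathbb EM_T\to0$ for every $\theta$.

Our lower bounds need much less. Call a scheduler *admissible* if GDM on $f=\cosh$, from every $w_1\in\mathbb R$, has some iterate in $(-1,1)$. Since $|\sinh(w+u)-\sinh w|\le(e^{|u|}-1)\cosh w$, this function satisfies Assumption 1 with $L_0=L_1=2$. Hence every parameter-agnostic scheduler is admissible.

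## 4 Separating the parameter-agnostic rates of Adam and (S)GD

### 4.1 Analysis for the deterministic setting

**An upper bound for the rate of Adam.** The following benchmark is a horizon-free adaptation of Theorem 1 of Wang et al. (2024), and uses their Lyapunov function.

**Theorem 1.** *Let Assumption 1 hold, with exact gradients. For $0\le\beta_1<\sqrt{\beta_2}<1$ and $\eta_t=t^{-1/2}$, Adam satisfies $M_T\le C\ln(eT)/\sqrt T$, where $C$ depends only on $L_0,L_1,\Delta_1,\beta_1,\beta_2$.*

The proof is in Appendix B.1.

**A lower bound for the rate of GDM.** Define the *feedback* of a block of times $I=\{a,\dots,b-1\}$ by
$$\operatorname{fb}(I)=\max_{t\in I}\sum_{s=a}^{t-1}h_{t,s}.$$
It measures how much gradients observed in a block affect iterates of the same block. We say that $T$ has a *$(k,\delta)$-partition* if $\{1,\dots,T\}$ splits into $k$ consecutive blocks whose feedbacks sum to at most $\delta$.

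**Theorem 2.** *For every admissible scheduler and every $\delta>0$, infinitely many $T$ have a $(k,\delta)$-partition with $k\le\log^*T$.*

Without momentum, this says that all but $\log^*T$ of the first $T$ learning rates sum to at most $\delta$.

The proof, in Appendix B.2, follows an interval of starting points. Each time the scheduler reacts appreciably to a new gradient, a subinterval is thrown exponentially farther from the minimizer. To stop this after $k$ reactions, the scheduler must have almost no feedback for at least $\operatorname{tow}(k)$ iterations. It does so on every problem, including the easy ones.

**Theorem 3.** *Consider GDM with exact gradients.*

1. *Fix an admissible scheduler and $L_0,\Delta_1>0$. For infinitely many $T$, there is a problem with $L_0$-Lipschitz gradient and $\Delta(w_1)\le\Delta_1$ on which*
$$M_T\ge\frac1{43}\sqrt{\frac{L_0\Delta_1}{\log^*T}}.$$
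2. *There is one objective on the Hilbert space $\ell^2$, satisfying Assumption 1 with $L_0=L_1=2$, with the following property. For every scheduler, some starting point gives $M_T\ge c/(\sqrt{\log^*T}\,\log\log^*T)$ for infinitely many $T$. Here $c>0$ is an absolute constant.*
3. *Fix an admissible momentum-free scheduler. For almost every $\zeta\in(0,1)$ there is $C$ such that, on $f(w)=\zeta w^2/2$, we have $M_T\ge e^{-C\log^*T}|G_1|$ for infinitely many $T$.*

The proof is in Appendix B.3. Part 2 fixes the objective before the hyperparameters, as Wang et al. (2024) advocate, and borrows their device of placing hard instances in separate coordinates.

**Separating deterministic Adam and GDM.** By part 1, along a sequence $\varepsilon\to0$, any parameter-agnostic GDM needs more than $\operatorname{tow}\big(L_0\Delta_1/(43\varepsilon)^2-1\big)$ iterations in the worst case. Adam needs $\tilde O(\varepsilon^{-2})$. The proof of Theorem 1 holds in Hilbert space, so Adam also keeps its rate on the single objective of part 2.

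### 4.2 Analysis for the stochastic setting

**An upper bound for the rate of Adam.** We quote the known benchmark. None of our proofs uses it.

**Proposition 1** (Wang et al., 2024, Theorem 6). *Under Assumptions 1 and 2, Adam with $\eta_t=t^{-1/2}$ and $\beta_2=1-t^{-3/4}$ at step $t$ satisfies $\mathbb EM_T=\tilde O(T^{-1/4})$.*

**A lower bound for the rate of SGD.** Exact gradients satisfy Assumption 2, so Theorem 3 applies to SGDM. Without momentum, noise makes the rate worse.

**Theorem 4.** *Fix an admissible momentum-free scheduler and $L_0,\sigma_0,\Delta_1>0$. For infinitely many $T$, there is a problem with $L_0$-Lipschitz gradient, noise variance at most $\sigma_0^2$, and $\Delta(w_1)\le\Delta_1$ on which, with probability at least $1/2$,*
$$M_T\ge\frac1{53}\Big(\frac{L_0\sigma_0^2\Delta_1}{\log^*T}\Big)^{1/4}.$$

The proof is in Appendix C.

**Separating Adam and SGDM.** These lower bounds concern the best iterate and hold with constant probability. They therefore apply to $\mathbb EM_T$, the criterion of Proposition 1, and are not caused by rare excursions.

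## 5 Can a scheduler reach these lower bounds?

So far, we have not excluded the possibility that no admissible scheduler exists. In fact, both worst-case bounds are essentially attained.

**Theorem 5.** *Let $\omega:\mathbb N\to[1,\infty)$ tend to infinity, however slowly. Consider the following cases.*

| Case | Gradients | Scheduler | $q$ |
|---|---|---|---|
| (a) | exact | momentum-free | $1/2$ |
| (b) | Assumption 2 | with momentum | $1/2$ |
| (c) | Assumption 2 | momentum-free | $1/4$ |

*In each case there is a scheduler, depending only on $\omega$, with the following property. For every $\theta$ and $\delta>0$ there is $T_0$ such that, on every problem of that case in $\mathcal P(\theta)$, with probability at least $1-\delta$,*
$$M_T\le\omega(T)\,(\log^*T)^{-q}\qquad\text{for all }T\ge T_0.$$

The proof is in Appendix D.1. Since $M_T\le\|G_1\|$ is bounded on $\mathcal P(\theta)$, slowly growing $\omega$ gives parameter-agnostic schedulers in (b) and (c).

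The scheduler works in phases. Its first $N$ updates can raise the objective to at most about $\operatorname{tow}(3N)$. The next phase uses a learning rate that is safe at that height, and lasts long enough to descend from it. In case (b), momentum is used to average mini-batches, whose cost is invisible on the scale of $\log^*T$.

The same mechanism extends beyond Assumption 1. Following Li et al. (2023), we let curvature grow as a power of the gradient. Call $f$ *$\rho$-smooth* if $\nabla f$ is locally Lipschitz and, at every $w$,
$$\limsup_{w'\to w}\frac{\|\nabla f(w')-\nabla f(w)\|}{\|w'-w\|}\le L_0+L_1\|\nabla f(w)\|^\rho.$$
Call a scheduler *$\rho$-agnostic* if, with exact gradients, $M_T\to0$ uniformly over such problems for each $(L_0,L_1,\Delta_1)$.

**Theorem 6.** *Consider GDM with exact gradients.*

1. *Let $0<\rho<1$. For every $\rho$-agnostic scheduler, Theorem 3(1) holds with the bound $c_\rho\sqrt{L_0\Delta_1/\log\log T}$, where $c_\rho>0$. Conversely, for every $\omega$ as above, some momentum-free scheduler achieves $M_T\le\omega(T)/\sqrt{\log\log T}$ on all $\rho$-smooth problems for $T\ge T_0(L_0,L_1,\Delta_1)$.*
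2. *For $\rho>1$, no scheduler is $\rho$-agnostic.*

The proof is in Appendix D.2.

**Remark (On the limitations).**

- The lower bounds hold for infinitely many $T$. They cannot hold for all $T$, because the schedulers of Theorem 5 have polynomially small error at the ends of their phases.
- They concern one horizon-free run, as Proposition 1 does. They do not cover methods that know $T$ in advance or reset the iterate to $w_1$.
- The stochastic upper bounds hold at fixed confidence. We do not claim the same rates in expectation.
- We do not decide whether the factor $\omega$ can be removed.

## 6 Conclusion

Under $(L_0,L_1)$-smoothness, SGDM can be made parameter-agnostic, but only by replacing $T$ with $\log^*T$ in its convergence rate. Adam keeps a polynomial rate under the same requirement. With tuning, the best-iterate complexities of the two methods differ by problem-dependent factors. Without tuning, they differ by a tower of exponentials.

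## A Auxiliary Lemmas

Assumption 1 remains true when $L_0$ or $L_1$ is increased. We use three standard consequences of it.

**Lemma 1.** *Let Assumption 1 hold, and put $L(w)=L_0+L_1\|\nabla f(w)\|$. Then:*

1. *$f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\frac12L(w)\|u\|^2$ whenever $\|u\|\le1/L_1$.*
2. *$\|\nabla f(w)\|\le2L_1\Delta(w)+\sqrt{2L_0\Delta(w)}$.*
3. *$L(w+u)\le e^{L_1\|u\|}L(w)$ for all $u$.*

*Proof.* Part 1 follows by integration. Applying it with $u=-\nabla f(w)/L(w)$ gives $\|\nabla f(w)\|^2\le2L(w)\Delta(w)$, and hence part 2. For $\|u\|\le1/L_1$ we have $L(w+u)\le(1+L_1\|u\|)L(w)$. Subdividing a segment gives part 3. ∎

Let $\operatorname{prog}(x)=\max\{i:|x_i|>1/2\}$, with $\max\emptyset=0$.

**Lemma 2** (Carmon et al., 2020; see Arjevani et al., 2023, Lemma 2). *For each $K\ge1$ there is $F_K:\mathbb R^K\to\mathbb R$ such that:*

- *$F_K(0)-\inf F_K\le12K$;*
- *$\nabla F_K$ is $152$-Lipschitz and $\|\nabla F_K\|_\infty\le23$;*
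- *$\nabla F_K(x)$ vanishes in all coordinates beyond $\operatorname{prog}(x)+1$;*
- *$\|\nabla F_K(x)\|>1$ whenever $\operatorname{prog}(x)<K$.*

Given $L,\varepsilon>0$, put $\lambda=152\varepsilon/L$ and $f_{K,\varepsilon}(w)=\varepsilon\lambda F_K(w/\lambda)$. This function has $L$-Lipschitz gradient and
$$\Delta(0)\le1824K\varepsilon^2/L\le43^2K\varepsilon^2/L. \tag{2}$$

**Lemma 3.** *If $T$ has a $(k,1/L)$-partition and $k\le K$, then GDM on $f_{K,\varepsilon}$ from $w_1=0$ has $M_T>\varepsilon$.*

*Proof.* By (1), the points $x_t=w_t/\lambda$ satisfy $x_t=-\frac L{152}\sum_{s<t}h_{t,s}\nabla F_K(x_s)$. We show by induction on $t$ that $\operatorname{prog}(x_t)\le i-1$ in the $i$-th block.

Gradients from earlier blocks are supported on the first $i-1$ coordinates. Earlier gradients from block $i$ are supported on the first $i$. Thus $x_t$ vanishes beyond coordinate $i$, and $|x_{t,i}|\le\frac{23L}{152}\cdot\frac1L<\frac12$. This completes the induction. Hence $\operatorname{prog}(x_t)<K$ for all $t\le T$, and Lemma 2 applies. ∎

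## B Proofs for deterministic algorithms

### B.1 Proof for deterministic Adam

Assume $G_1\ne0$, so that all $\nu_t>0$. Constants $C$ may change from line to line. We have $\|G_t\|\le C\sqrt{\nu_t}$. Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $\|m_t\|\le C\sqrt{\nu_t}$, so step $t$ has length at most $C\eta_t$.

Put $V_t=\eta_t\|m_t\|^2/\sqrt{\nu_t}$, $V_0=0$, and $\chi=\beta_1\beta_2^{-1/4}<1$. We have
$$(1-\beta_1)G_t=m_t-\beta_1m_{t-1},\qquad \eta_t\|m_{t-1}\|^2/\sqrt{\nu_t}\le\beta_2^{-1/2}V_{t-1}. \tag{3}$$
Therefore
$$(1-\beta_1)\frac{\eta_t\langle G_t,m_t\rangle}{\sqrt{\nu_t}}\ge V_t-\chi\sqrt{V_tV_{t-1}}\ge(1-\chi)V_t+\frac\chi2(V_t-V_{t-1}).$$
The second-order term in Lemma 1(1) is at most $C\eta_t^2+C\eta_tV_t$. So, for all $t$ beyond a constant $t_0$,
$$f(w_{t+1})-f(w_t)\le-\frac{1-\chi}2V_t-\frac{\chi}{2(1-\beta_1)}(V_t-V_{t-1})+\frac Ct.$$
Up to time $t_0+1$, Lemma 1(2,3) bounds $\Delta(w_t)$ and $V_t$ by a constant. Summing gives $\sum_{t\le T}V_t\le C\ln(eT)$. By (3), the same bound holds for $\sum_{t\le T}\eta_t\|G_t\|^2/\sqrt{\nu_t}$.

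Finally,
$$\eta_t\sqrt{\nu_t}\le\sqrt{\beta_2}\,\eta_t\sqrt{\nu_{t-1}}+\eta_t\|G_t\|^2/\sqrt{\nu_t}.$$
As $\eta_t$ decreases, this yields $\sum_{t\le T}\eta_t\sqrt{\nu_t}\le C\ln(eT)$. Hence $\sqrt T\,M_T\le\sum_{t\le T}\eta_t\|G_t\|\le C\ln(eT)$. ∎

### B.2 Proof of Theorem 2

Run GDM on $\cosh$. Each $w_t$ is a continuous odd function of $w_1$. Set $w_0=0$. We will use the fact that every compact subinterval of the continuous image of a compact interval is the exact image of a compact subinterval.

Let $a$ be a time and $J$ a compact interval of starting points. Call $(a,J)$ *$n$-spread* if, for some $R\ge n^5$:

1. $|w_s|\ge1$ on $J$ for $1\le s\le a$;
2. $w_a(J)$ or $-w_a(J)$ equals $[R,R+R/n]$;
3. $|w_{a-1}|\le R/n^3$ on $J$.

**Lemma 4.** *Let $n\ge100$ be an integer and let $(a,J)$ be $n$-spread. There is $b$ with $a<b\le a+n$ and $\operatorname{fb}(\{a,\dots,b-1\})\le1/n$ such that either $b=a+n$, or $(b,J')$ is $2^n$-spread for some $J'\subset J$.*

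*Proof.* By oddness, assume $w_a(J)=[R,R+R/n]$, and write $y=w_a$. If $a>1$, then $w_a\ne w_{a-1}$. Hence $\eta_{a-1}>0$ and $-m_{a-1}=(w_a-w_{a-1})/\eta_{a-1}$. Equation (1) becomes
$$w_t=c_ty-(c_t-1)w_{a-1}-S_t,\qquad S_t=\sum_{s=a}^{t-1}h_{t,s}\sinh w_s, \tag{4}$$
where $1=c_a\le c_{a+1}\le\cdots$ do not depend on the starting point. If $a=1$, then (4) holds with all $c_t=1$.

*Choosing $b$.* For $a<t<a+n$ and $z\ge0$, define
$$\phi_t(z)=\frac1{c_t}\sum_{s=a}^{t-1}h_{t,s}\sinh(c_sz).$$
Each $\phi_t$ is zero or strictly increasing, and $\phi_t(z+u)\ge e^u\phi_t(z)$ for $u\ge0$.

Split $[R,R+R/n]$ into $n$ pieces of length $D=R/n^2\ge n^3$. There are only $n-1$ functions, so none equals $1$ in the interior of some piece $[y_0,y_0+D]$. Each $t$ is therefore either *low*, meaning $\phi_t(y_0+D)\le1$, or *high*, meaning $\phi_t(y_0)\ge1$.

Let $b$ be the first $t\in(a,a+n)$ that is high or has $c_t>32^nc_{t-1}$. If there is none, let $b=a+n$. For $a<t<b$,
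$$\sum_{s=a}^{t-1}h_{t,s}\le\frac{c_t\phi_t(R)}{\sinh R}\le\frac{32^{n^2}}{\sinh(n^5)}\le\frac1n.$$
This is the feedback bound. From now on, suppose $b<a+n$.

*Tracking the iterates.* Choose a compact interval $J_0\subset J$ on which $y$ ranges exactly over $[y_0+D/4,y_0+3D/4]$. Put $\xi=2R/n^3<D/12$. We claim that, on $J_0$,
$$|w_t-c_ty|\le c_t\xi \tag{5}$$
for $a\le t<b$, and also for $t=b$ if $b$ is low.

This is clear for $t=a$. If it holds at times $a,\dots,t-1$, then
$$c_t\phi_t(y-\xi)\le S_t\le c_t\phi_t(y+\xi). \tag{6}$$
For low $t$, this gives $0\le S_t\le c_t$. Then (4) gives $|w_t-c_ty|\le c_t(R/n^3+1)\le c_t\xi$, which proves the claim. In particular, (6) holds at $t=b$, and
$$R\le w_t\le2Rc_t\qquad(a\le t<b). \tag{7}$$

*The last step.* We find $R'\ge32^nRc_{b-1}$ such that $w_b(J_0)$ or $-w_b(J_0)$ contains $[R',R'+R'/2^n]$.

If $b$ is low, then $c_b>32^nc_{b-1}$. By (5) and continuity, $w_b(J_0)$ contains $c_b[y_0+D/3,y_0+2D/3]$. Take $R'=c_b(y_0+D/3)$. The length of this interval is at least $R'/(6n^2)\ge R'/2^n$, as required.

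If $b$ is high, take $R'=c_b\phi_b(y_0+D/3)$. Then
$$R'\ge c_be^{D/3}\ge c_bDe^{n^3/6}\ge32^nRc_b.$$
The first two terms of (4) have sum in $[0,2Rc_b]$. Where $y=y_0+D/4$, (6) gives $-w_b\le R'$. Where $y=y_0+3D/4$, it gives
$$-w_b\ge c_b\phi_b(y_0+2D/3)-2Rc_b\ge e^{D/3}R'-R'\ge2R'.$$
So $-w_b(J_0)$ contains $[R',2R']$.

In either case, choose $J'\subset J_0$ that the appropriate one of $\pm w_b$ maps exactly onto $[R',R'+R'/2^n]$. We have $R'\ge(2^n)^5$. By (7), all iterates up to time $b$ have absolute value at least $1$ on $J'$, and $|w_{b-1}|\le2R'/32^n\le R'/(2^n)^3$. Thus $(b,J')$ is $2^n$-spread. ∎

To prove Theorem 2, take an integer $n_1\ge\max\{100,2/\delta\}$ and set $n_{i+1}=2^{n_i}$. The pair $(1,[n_1^5,n_1^5+n_1^4])$ is $n_1$-spread. Apply Lemma 4 repeatedly.

If its second alternative always occurred, the nested compact intervals would share a starting point with $|w_t|\ge1$ for all $t$. This contradicts admissibility. So the first alternative occurs at some application $k$.

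Let $T$ be the last time of the $k$-th block. Then $T\ge n_k\ge\operatorname{tow}(k)$, so $k\le\log^*T$. The feedbacks sum to at most $\sum_i1/n_i\le2/n_1\le\delta$. Since $n_1$ can be arbitrarily large, so can $T$. ∎

### B.3 Proof for GDM

*Part 1.* Apply Theorem 2 with $\delta=1/L_0$. Then apply Lemma 3 with $L=L_0$, $K=\log^*T$ and $\varepsilon=\frac1{43}\sqrt{L_0\Delta_1/K}$. By (2), the initial gap is at most $\Delta_1$.

*Part 2.* Let $f_i=f_{K,\varepsilon}$ with $L=1$, $K=2^i$ and $\varepsilon=1/(43\,i\,2^{i/2})$. Its gap at the origin is at most $i^{-2}$, so $\|\nabla f_i(0)\|^2\le2i^{-2}$. Therefore the series in
$$f(x,v_1,v_2,\dots)=\cosh x+\sum_{i\ge1}\big(f_i(v_i)-f_i(0)\big)$$
converges on $\ell^2$, is bounded below, and has $1$-Lipschitz gradient. Thus $f$ satisfies Assumption 1 with $L_0=L_1=2$.

GDM acts separately on the summands. If the scheduler is not admissible, some initial $x$ gives $M_T\ge\sinh1$ for all $T$. Otherwise, start at the origin and take $T$ from Theorem 2 with $\delta=1$. Lemma 3, applied to $f_i$ with $i=\lceil\log_2\log^*T\rceil$, gives the bound.

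*Part 3.* Take $T_j\to\infty$ from Theorem 2 with $\delta=1/2$. Let $\mathcal E_j$ consist of the last times of the blocks. The other learning rates up to $T_j$ sum to at most $1/2$. Since $w_t=w_1\prod_{s<t}(1-\zeta\eta_s)$,
$$M_{T_j}\ge\tfrac12|G_1|e^{-U_j(\zeta)},\qquad U_j(\zeta)=\sum_{s\in\mathcal E_j}\ln^+\frac1{|1-\zeta\eta_s|}.$$
The integral of a summand over $\zeta\in(0,1)$ is at most $1$ if $\eta_s\le1$, and at most $2/\eta_s$ otherwise. Hence $\int_0^1U_j\le2\log^*T_j$. By Fatou's lemma, $\liminf_jU_j(\zeta)/\log^*T_j<\infty$ for almost every $\zeta$. ∎

## C Proof for stochastic algorithms

We prove Theorem 4. Take a large $T$ from Theorem 2 with $\delta=1/(2L_0)$, and write $k_*=\log^*T$. Let $\mathcal E$ consist of the last times of the blocks. Then $|\mathcal E|\le k_*$ and $\sum_{s\le T,\,s\notin\mathcal E}\eta_s\le1/(2L_0)$. Put
$$\varepsilon=\frac1{53}\Big(\frac{L_0\sigma_0^2\Delta_1}{k_*}\Big)^{1/4},\qquad p=\frac{23^2\varepsilon^2}{\sigma_0^2},\qquad K=\lceil4pk_*\rceil.$$
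For large $T$, we have $p\le1$ and $K\le8pk_*$. Use $f_{K,\varepsilon}$ with $L=L_0$ and $w_1=0$. Since $1824\cdot8\cdot23^2\le53^4$, (2) gives $\Delta(0)\le\Delta_1$.

The oracle follows Arjevani et al. (2023). At $x_t=w_t/\lambda$, it multiplies coordinate $\operatorname{prog}(x_t)+1$ of the gradient, if that coordinate exists, by $z_t/p$. The $z_t$ are independent Bernoulli$(p)$ variables. This oracle is unbiased and has variance at most $23^2\varepsilon^2/p=\sigma_0^2$.

Define
$$Q_t=\sum_{s<t,\ s\in\mathcal E}z_s,\qquad Z=\frac{23L_0}{152p}\sum_{s\le T,\ s\notin\mathcal E}\eta_sz_s.$$
We have $\mathbb EQ_T\le K/4$ and $\mathbb EZ<1/8$. By Markov's inequality, with probability at least $1/2$, both $Q_T<K$ and $Z\le1/2$.

On this event, we show by induction that $\operatorname{prog}(x_t)\le Q_t$ for $t\le T$. Let $j>Q_t$, and suppose coordinate $j$ of $g_s$ is nonzero for some $s<t$. Then
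$$j\le\operatorname{prog}(x_s)+1\le Q_s+1\le Q_t+1\le j.$$
Equality holds throughout. So $j$ is the randomized coordinate at time $s$, which forces $z_s=1$. Since $Q_s=Q_t$, it follows that $s\notin\mathcal E$. Therefore $|x_{t,j}|\le Z\le1/2$, which completes the induction.

Hence $\operatorname{prog}(x_t)<K$ for all $t\le T$, and $M_T>\varepsilon$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5

**The scheduler.** A *round* with batch size $b$ and step $\gamma$ consists of $b$ iterations, with momentum coefficients $0,\frac12,\dots,1-\frac1b$ and learning rates $0,\dots,0,\gamma$. It maps $x$ to $x-\gamma\bar g$, where $\bar g$ averages $b$ estimates at $x$. Conditionally on the past, $\bar g$ is unbiased and
$$\mathbb E\|\bar g\|^2\le\|\nabla f(x)\|^2+\frac{\sigma_0^2+(\sigma_1^2-1)\|\nabla f(x)\|^2}b. \tag{8}$$

Set $N_0=20$. For $j\ge1$, let $H_j=\operatorname{tow}(3N_{j-1})$. Choose an integer $n_j\ge H_j^{48}$ such that $\omega(T)\ge H_j^5$ for all $T\ge n_j$, and put $N_j=N_{j-1}+n_j$.

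Phase $j$ has $n_j$ rounds. Its $r$-th round has step $\gamma_r=\alpha_rH_j^{-6}$ and batch size $b_r$, where:

- in case (a), $\alpha_r=1$ and $b_r=1$;
- in case (b), $\alpha_r=1$ and $b_r=r^2$;
- in case (c), $\alpha_r=\max\{r^{-2/3},n_j^{-1/2}\}$ and $b_r=1$.

In the two noisy cases, $\sum_{r\le n_j}\alpha_r^2/b_r\le5$. In all cases,
$$\sum_{r\le n}\alpha_r\ge n^{1/3}\quad(n\le n_j),\qquad\sum_{r\le n_j}\alpha_r\ge n_j^{2q}. \tag{9}$$

**Lemma 5.** *Let $N\ge20$ be an integer bounding all entries of $\theta$. After at most $N$ rounds with steps at most $1$, the current point satisfies $\Delta\le\operatorname{tow}(3N)$ with probability at least $1-1/N$.*

*Proof.* Let $x_r$ be the point at the start of round $r$, and put $u_r=1+\|\nabla f(x_r)\|$. By (8), $\mathbb E\|\bar g_r\|^2\le N^2u_r^2$ conditionally. Markov's inequality and a union bound give $\|\bar g_r\|\le N^2u_r$ in all these rounds, with probability at least $1-1/N$.

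On this event, Lemma 1(3) with $L_0=L_1=N$ bounds $1+\|\nabla f\|$ along step $r$ by $u_re^{N^3u_r}$. So $Z_r=\max\{N,u_r,\Delta(x_r)\}$ satisfies
$$Z_{r+1}\le Z_r+Z_r^4e^{Z_r^4}\le2^{3Z_r^4}\le2^{2^{Z_r}},$$
using $Z_r\ge20$. Lemma 1(2) gives $Z_1\le3N^2\le\operatorname{tow}(N)$, and the claim follows. ∎

The next lemma combines a stopping time, as in Li et al. (2023), with a truncated descent inequality similar to Lemma 3.1 of Patel and Berahas (2024).

**Lemma 6.** *Let $H=H_j$, and let $x_r$ be the point at the start of round $r$ of phase $j$. If $L_0,L_1,\sigma_0,\sigma_1$ and $\Delta(x_1)$ are at most $H$, then with conditional probability at least $1-2/H$,*
$$\sum_{r\le n_j}\alpha_r\|\nabla f(x_r)\|^2\le2H^8. \tag{10}$$

*Proof.* Take $L_0=L_1=H$, and note that $H\ge200$. Write $\bar\Delta=\min\{\Delta,H^2\}$. If $\Delta(x)<H^2$, then $\|\nabla f(x)\|\le3H^3$ by Lemma 1(2), and for every $u$,
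$$\bar\Delta(x+u)\le\bar\Delta(x)+\langle\nabla f(x),u\rangle+4H^4\|u\|^2.$$
For $\|u\|\le1/H$, this follows from Lemma 1(1). For $\|u\|>1/H$, the right side is at least $H^3\|u\|\ge H^2$.

At such a point, the last term of (8) is at most $10H^8/b_r$. Since $4H^4\gamma_r\le1/2$, on $\{\Delta(x_r)<H^2\}$ we have, conditionally,
$$\mathbb E\bar\Delta(x_{r+1})\le\bar\Delta(x_r)-\frac{\gamma_r}2\|\nabla f(x_r)\|^2+\frac{40\alpha_r^2}{b_r}.$$
The last term is absent in case (a). Let $\tau=\min\{r:\Delta(x_r)\ge H^2\}\wedge(n_j+1)$. Summing up to $\tau$,
$$\mathbb E\Big[\bar\Delta(x_\tau)+\frac12\sum_{r<\tau}\gamma_r\|\nabla f(x_r)\|^2\Big]\le H+200\le2H.$$
With probability at least $1-2/H$, the bracket is below $H^2$. Then $\tau=n_j+1$, and (10) follows. ∎

Choose $j_0$ so that $N_{j_0-1}$ exceeds $4/\delta$ and all entries of $\theta$. By Lemmas 5 and 6, (10) holds in every phase $j\ge j_0$, except with probability at most $\sum_{j\ge j_0}2/N_{j-1}\le\delta$. We work on this event.

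Let iteration $T$ lie in phase $j+1$, where $j\ge j_0$, after $n$ complete rounds of that phase. Then $n_j\le T\le(N_j+n+1)^3$. Write $H=H_{j+1}$.

If $n\le H^{48}$, then $T\le(2H^{48})^3\le2^H$. Hence $\log^*T\le3N_j+1\le7n_j$. Applying (9) and (10) to phase $j$ gives
$$M_T\le\sqrt2H_j^4n_j^{-q}\le H_j^5(\log^*T)^{-q}\le\omega(T)(\log^*T)^{-q}.$$

If $n>H^{48}$, then $T\le n^4$. Applying (9) and (10) to the first $n$ rounds of phase $j+1$ gives
$$M_T^2\le2H^8n^{-1/3}\le2n^{-1/6}\le2T^{-1/24}.$$
For large $T$, this is at most $(\log^*T)^{-2q}$. ∎

### D.2 Proof of Theorem 6

Let $\Psi(u)=\int_0^u(1+|v|^\rho)^{-1}dv$, an odd increasing function. If $f:\mathbb R\to\mathbb R$ is continuously differentiable and $\Psi\circ f'$ is $1$-Lipschitz, then $f$ is $\rho$-smooth with $L_0=L_1=1$.

The next lemma replaces Theorem 2. It repeatedly hides a steep ascent inside one long step, a device used by Hübler et al. (2024).

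**Lemma 7.** *Let $\ell\ge1$. Suppose positive integers $n_i$ and reals $P_i$ satisfy*
$$n_{i+1}\ge2n_i,\qquad P_i\ge n_{i+1}^{\ell+2},\qquad8\Psi(P_i)\le n_i^\ell,\qquad P_in_i^\ell\ge2n_{i+1}^{2\ell+3}. \tag{11}$$
*Then for every $\rho$-agnostic scheduler there are $k$ and $T\ge n_k$ such that $T$ has a $(k,2/n_1)$-partition.*

*Proof.* Start at $w_1=0\in\mathbb R$. In block $i$, supply the gradient $-n_i^{\ell+2}$. Begin block $i+1$ after the first step of length at least $n_i^\ell$. Halt if block $i$ reaches its $n_i$-th iterate.

The iterates are nondecreasing, and those of block $i$ span an interval of length at most $n_i^{\ell+1}$. Since all $m_t\le0$, (1) bounds the feedback of that block by $1/n_i$. If the process halts, we have the required partition.

Suppose it never halts. Define $f'=-n_i^{\ell+2}$ on the span of block $i$, and $f'=-n_1^{\ell+2}$ on $(-\infty,0]$. Between blocks $i$ and $i+1$, let $\Psi\circ f'$ rise with slope $1$ to $\Psi(P_i)$, stay constant, and then fall with slope $-1$ to its next prescribed value.

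The two ramps have total length at most $4\Psi(P_i)\le n_i^\ell/2$, so they fit. The integral of $f'$ over each ramp is nonnegative, because $\Psi^{-1}$ is odd and $P_i\ge n_{i+1}^{\ell+2}$. Hence $f$ rises by at least $P_in_i^\ell/2\ge n_{i+1}^{2\ell+3}$ between the blocks. It falls by at most $n_{i+1}^{2\ell+3}$ across block $i+1$.

Thus $f$ is defined on all of $\mathbb R$, bounded below, and $\rho$-smooth. GDM on $f$ reproduces the constructed run, so $M_T\ge1$ for all $T$. This is a contradiction. ∎

*Lower bound for $0<\rho<1$.* Put $p=1/(1-\rho)>1$, so that $\Psi(P)\le pP^{1/p}$. Choose $\ell\ge1$ with $\ell(p-1)>3$. Then choose $\kappa>1$ with
$$\ell p>\kappa(\ell+2),\qquad\ell(p+1)>\kappa(2\ell+3).$$
For all large $n_1$, the choices $n_{i+1}=\lceil n_i^\kappa\rceil$ and $P_i=(n_i^\ell/(8p))^p$ satisfy (11), and $2/n_1\le1/L_0$. Lemma 7 gives $T\ge n_1^{\kappa^{k-1}}$, so $k\le C_\rho\log\log T$. Lemma 3 and (2), with $L=L_0$ and $K=k$, give the bound. Letting $n_1\to\infty$ gives infinitely many $T$.

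*Upper bound for $0<\rho<1$.* Put $\Lambda=L_0+L_1$. Along a unit-speed segment, $u=1+\|\nabla f\|$ satisfies $|u'|\le\Lambda u^\rho$ almost everywhere. This has two consequences. First, $u(s)\le2u(0)$ for $s\le1/(2\Lambda)$, so Assumption 1 holds with both constants equal to $2\Lambda$. Second, $u(s)\le(u(0)+\Lambda s)^p$ for all $s\ge0$.

With exact gradients and $N\ge2\Lambda$, the recursion in Lemma 5 therefore improves to
$$Z_{r+1}\le Z_r+Z_r^{3p+1}\le Z_r^{5p}.$$
After $N$ rounds, $\Delta\le N^{(5p)^{N+1}}$. Use scheduler (a) of Appendix D.1 with $H_j=N_{j-1}^{(5p)^{N_{j-1}+1}}$. Lemma 6 is unchanged.

In the case $n\le H^{48}$, the bound $T\le(2H^{48})^3$ now gives $\log\log T\le C_\rho n_j$. For large $j$, it follows that $M_T\le\sqrt2H_j^4n_j^{-1/2}\le\omega(T)/\sqrt{\log\log T}$. The case $n>H^{48}$ is unchanged.

*Impossibility for $\rho>1$.* Now $\Psi$ is bounded. With $\ell=1$, any integer sequence satisfying $n_1\ge\max\{2,8\Psi(\infty)\}$ and $n_{i+1}\ge2n_i$ obeys (11) for large enough $P_i$.

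Suppose a scheduler is $\rho$-agnostic. Let $r(T)$ be its worst value of $M_T$ over problems with $1$-Lipschitz gradient and $\Delta(w_1)\le1$. Then $r$ is nonincreasing and tends to zero. Choose the sequence so that also $r(n_k)<1/(43\sqrt k)$ for every $k$. Lemmas 7 and 3 give some $k$ and $T\ge n_k$ with $r(T)>1/(43\sqrt k)$, a contradiction. ∎
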